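# Euclidean versus Geodesic Overlap: Worst-Case Convergence of the Continuous Parallel Schwarz Method on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Schwarz method is paired with the closest point method, the subdomains are cut out of the embedding space, and their overlap can be measured either in that space or along the surface. We ask what each kind of overlap guarantees when nothing is known about the surface. We treat the continuous parallel Schwarz iteration for $(c-\Delta_{\mathcal S})u=f$, with constant $c>0$, on smooth, closed, connected $m$-manifolds in $\mathbb R^d$. A Euclidean overlap $\delta$ bounds the convergence factor in terms of $m$ and $\sqrt c\,\delta$ alone, for any number of subdomains. For $m=2$ the worst factor lies between $1/I_0(\sqrt c\,\delta)$ and $1/I_0(\frac23\sqrt c\,\delta)$. For a geodesic overlap $\delta$, suppose that at most $N$ closed subdomains share a point. The worst factor is then exactly $1/\cosh(\sqrt c\,\delta)$ if $N=2$. For $m\ge2$ it tends to one as $N\to\infty$, and we determine its logarithm asymptotically, uniformly in $c$ and $\delta$.

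## 1 Introduction

Let $\mathcal S\subset\mathbb R^d$ be a smooth, closed, connected manifold of dimension $m$, with Laplace–Beltrami operator $\Delta_{\mathcal S}$. We are concerned with the positive Helmholtz equation

$$(c-\Delta_{\mathcal S})u=f, \tag{1}$$

with constant $c>0$ and smooth $f$. Each implicit time step of a surface diffusion problem has this form.

The closest point method (CPM) [1] replaces (1) by an equation in a tube around $\mathcal S$, and parallel Schwarz (PS) solvers for it were developed in [2]. Yazdani, Haynes and Ruuth [3] analyzed the continuous PS-CPM for two subdomains on a closed curve. Their convergence factor involves lengths but not the shape of the curve. They also stress that the partition is made in the embedding space. These two features suggest a question. *Does overlap alone guarantee a convergence factor on every closed manifold, and does it matter whether the overlap is measured in $\mathbb R^d$ or along $\mathcal S$?*

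Explicit factors are known for special partitions of the circle and the sphere [4, 5]. Flat domains with many subdomains are studied in [6, 7]. On general compact manifolds, the theory of Lions [8, 9] was extended to the sequential method in [10] and to the parallel method in [11]. The closest result to ours is due to Qin [12], who proves that PS converges geometrically for general second order elliptic operators. For (1), his factor $\Theta$ comes from the maximum principle, as does the row sum bound of [3]. It depends on the manifold and on the decomposition, and we shall see that it can be arbitrarily close to one for fixed $c$ and fixed overlap.

We estimate the spectral radius $\rho$ of the continuous iteration, with no assumption on curvature, topology, or the shape and number of the subdomains. Put $z=\sqrt c\,\delta$, and let $\phi_m(z)$ be the average of $e^{z\omega_1}$ over unit vectors $\omega\in\mathbb R^m$. Thus $\phi_1=\cosh$, and $\phi_2$ is the Bessel function $I_0$. We prove the following.

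* A Euclidean overlap $\delta$ gives $\rho\le1/\phi_m(2z/3)$. No bound smaller than the flat value $1/\phi_m(z)$ is possible.
* A geodesic overlap $\delta$ gives $\rho\le1/\cosh z$ if no three closed subdomains meet. Closed curves show that this is sharp.
* Suppose that $m\ge2$, the geodesic overlap is at least $\delta$, and at most $N$ closed subdomains meet. As $N\to\infty$, the worst factor satisfies, uniformly in $z$,

$$\log\frac1\rho=(1+o(1))\left(\sqrt{z^2+\tfrac14\log^2N}-\tfrac12\log N\right).$$

Several tools are borrowed. The stochastic reading of Schwarz methods is due to Lions [9]. We remove the curvature by the forward–backward martingale decomposition, which Lyons and Zheng [13] introduced to count crossings and which is used for Markov type in [14]. The control of oscillations by a reflected path comes from the theory of truncated variation [15]. The geodesic estimates use exponential weights in the manner of Agmon [16] and Davies [17]. Their $\log N$ parallels the Carne–Varopoulos relation between the speed and the entropy of a random walk [18].

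Section 2 sets up the iteration. Sections 3 and 4 analyze Euclidean and geodesic overlap. Section 5 tests the bounds on extremal examples, and Section 6 concludes.

## 2 The Closest Point Method and the Schwarz Iteration

Let $\mathrm{cp}$ be the closest point map on a tubular neighborhood of $\mathcal S$. The continuous CPM of [3] solves $(c-\Delta_h^\#)\tilde u=f\circ\mathrm{cp}$, where

$$\Delta_h^\#\tilde u=\Delta(\tilde u\circ\mathrm{cp})-\frac{2d}{h^2}(\tilde u-\tilde u\circ\mathrm{cp}).$$

On $\mathcal S$ the second term vanishes and the first equals $\Delta_{\mathcal S}(\tilde u|_{\mathcal S})$ [1]. For tube subdomains $\mathrm{cp}^{-1}(\mathcal S_j)$ and any $h>0$, the surface values of the PS-CPM iterates therefore obey

$$\begin{cases}(c-\Delta_{\mathcal S})u_j^{n+1}=f&\text{in }\mathcal S_j,\\ u_j^{n+1}=u^n&\text{on }\partial\mathcal S_j,\end{cases}\qquad u^{n+1}=\sum_j\chi_ju_j^{n+1}. \tag{2}$$

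This is the iteration that we study.

A *decomposition* consists of finitely many open sets $\mathcal S_j$ with $\overline{\mathcal S_j}\ne\mathcal S$, and Borel weights $\chi_j\ge0$ with sum one. Each $\chi_j$ vanishes outside a compact subset of $\mathcal S_j$ and has positive integral over every component of $\mathcal S_j$. This covers the continuous weights of [11, 12]. It also covers restricted additive Schwarz, where $\chi_j$ is the indicator of a disjoint subdomain $\tilde{\mathcal S}_j$. The initial guess is bounded and Borel. Dirichlet problems are understood in the Perron sense, so no boundary regularity is needed.

Let $\Gamma=\bigcup_j\partial\mathcal S_j$. Subdomain $j$ supplies data to the others on the set $A_j=\{x\in\Gamma:\chi_j(x)>0\}$. The *Euclidean* and *geodesic overlaps* are

$$\delta_E=\min_j\operatorname{dist}_{\mathbb R^d}(A_j,\partial\mathcal S_j),\qquad \delta_{\mathcal S}=\min_j\operatorname{dist}_{\mathcal S}(A_j,\partial\mathcal S_j),$$

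so that $\delta_E\le\delta_{\mathcal S}$. In the notation of [3], $\delta_{\mathcal S}=\min\{\delta_1,\delta_2\}$. One obtains $\delta_E\ge\delta$ by enlarging each $\tilde{\mathcal S}_j$ by $\delta$ in $\mathbb R^d$, intersecting with $\mathcal S$, and discarding components that miss $\tilde{\mathcal S}_j$. Enlarging along the surface guarantees only $\delta_{\mathcal S}\ge\delta$. The *multiplicity* is the largest number of sets $\overline{\mathcal S_j}$ with a common point. Throughout, $\delta>0$, $k=\sqrt c$ and $z=k\delta$.

Let $X$ be the diffusion on $\mathcal S$ with generator $\Delta_{\mathcal S}$, and let $\sigma_j=\inf\{t>0:X_t\notin\mathcal S_j\}$. The error $\epsilon^n=u^n-u$ satisfies $\epsilon^{n+1}=T\epsilon^n$, where

$$T=\sum_j\chi_jH_j,\qquad H_jv(x)=\mathbb E_x\big[e^{-c\sigma_j}v(X_{\sigma_j})\big].$$

The *convergence factor* $\rho$ is the spectral radius of $T$ in the maximum norm. Since $T$ is positive, $\rho=\lim\|T^n1\|_\infty^{1/n}$. The double-step factor of [3] corresponds to $\rho^2$.

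Define times $0=\tau_0<\tau_1<\cdots$ as follows. At time $\tau_i$, choose an index $j$ with probability $\chi_j(X_{\tau_i})$, using auxiliary randomness independent of $X$. Let $\tau_{i+1}$ be the next exit time from $\mathcal S_j$. For $i\ge1$ this piece of path runs from $A_j$ to $\partial\mathcal S_j$. Together with the strong Markov property, this gives

$$T^n1(x)=\mathbb E_xe^{-c\tau_n},\qquad |X_{\tau_{i+1}}-X_{\tau_i}|\ge\delta_E\quad(i\ge1). \tag{3}$$

We write $\mathbb P$ and $\mathbb E$ when $X_0$ is uniformly distributed on $\mathcal S$. The process is then stationary and reversible.

**Lemma 1.** *Let $p_n=|\mathcal S|^{-1}\int_{\mathcal S}T^n1=\mathbb Ee^{-c\tau_n}$. Then $\rho=\lim p_n^{1/n}$. Moreover, for a fixed decomposition, $\rho(c)\le\rho(c_1)^{c/c_1}$ whenever $c\le c_1$.*

*Proof.* The function $v=H_jT^{n-1}1$ is a nonnegative solution of $(c-\Delta_{\mathcal S})v=0$ in $\mathcal S_j$. Every component of $\mathcal S_j$ meets the compact set $\operatorname{supp}\chi_j$, so there are finitely many components. Harnack's inequality on each of them gives $\sup\chi_jv\le C\int\chi_jv$, with $C$ independent of $n$. Hence $p_n\le\|T^n1\|_\infty\le C'p_n$, which proves the first claim. The second follows from Jensen's inequality, since the $\tau_n$ do not depend on $c$. ∎

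## 3 The Convergence Analysis for Euclidean Overlap

We first collect some properties of $\phi=\phi_m$, which solves $\phi''+(m-1)\phi'/s=\phi$ with $\phi(0)=1$.

**Lemma 2.** *The function $\alpha=\phi'/\phi$ is increasing and concave on $[0,\infty)$, with $\alpha(0)=0$ and $\alpha(\infty)=1$. The function $\Phi(x)=\phi(k|x|)$ is smooth on $\mathbb R^d$, is at least $1$, and satisfies*

$$\operatorname{tr}(P\nabla^2\Phi)\le c\,\Phi \tag{4}$$

*for every orthogonal projection $P$ of rank $m$.*

*Proof.* The numbers $\alpha(s)$ and $\alpha'(s)$ are the mean and variance of $\omega_1$ under the density proportional to $e^{s\omega_1}$. This gives the monotonicity and the limits. Differentiating $\alpha'=1-\alpha^2-(m-1)\alpha/s$ twice yields

$$\big(s^{m+1}\phi^2\alpha''\big)'=-2s^m\phi^2\alpha'(2\alpha+s\alpha')\le0,$$

so $\alpha''\le0$.

Since $\phi$ is an even power series with positive coefficients, $\Phi$ is smooth, $\Phi\ge1$, and $\phi''\ge\phi'/s$. With $s=k|x|$ and $b=|Px|^2/|x|^2\le1$, we find

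$$\operatorname{tr}(P\nabla^2\Phi)=c\left[b\phi''+(m-b)\frac{\phi'}s\right]\le c\left[\phi''+(m-1)\frac{\phi'}s\right]=c\,\Phi.\qquad∎$$

We can now prove the first main result.

**Theorem 1.** *Suppose $\delta_E\ge\delta$. Then*

$$\rho\le\frac1{\phi_m(2z/3)}.$$

*More precisely, with $\gamma=\log\phi_m(2z/3)$ and for all $n\ge1$,*

$$\frac1{|\mathcal S|}\int_{\mathcal S}|\epsilon^{n+1}|\le(1+2n\gamma)\,e^{-n\gamma}\,\|\epsilon^0\|_\infty. \tag{5}$$

*Both (5) and $\rho\le e^{-\gamma}$ also hold with*

$$\gamma=\min\{\log\phi(a),\ (2z-a-2s)\,\alpha(s)\} \tag{6}$$

*for any $a,s>0$ with $a+2s<2z$.*

*Proof.* Let $\gamma$ be given by (6), and fix $n\ge1$ and $t>0$. We estimate $\mathbb P(\tau_{n+1}\le t)$.

*Step 1: removing the curvature.* Let $\mathbf h=\Delta_{\mathcal S}x$ be the mean curvature vector. By Itô's formula,

$$M_r=X_r-X_0-\int_0^r\mathbf h(X_v)\,dv$$

is a continuous martingale in $\mathbb R^d$. Its covariation is $2P(X_r)\,dr$, where $P(x)$ projects onto $T_x\mathcal S$. Under $\mathbb P$, the reversed path $\hat X_r=X_{t-r}$, $0\le r\le t$, has the same law as $X$. Let $\hat M$ be its martingale, defined in the same way, in its own filtration. Subtracting the two definitions cancels the integrals of $\mathbf h$:

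$$2(X_{r'}-X_r)=(M_{r'}-M_r)-(\hat M_{t-r}-\hat M_{t-r'}),\qquad0\le r\le r'\le t. \tag{7}$$

This identity holds pathwise, so it may be used at random times.

*Step 2: the forward martingale.* Consider

$$Q_r=e^{-cr}\prod_{i=1}^n\Phi\big(M_{r\wedge\tau_{i+1}}-M_{r\wedge\tau_i}\big).$$

At most one factor of the product varies at any time. By Itô's formula and (4), $Q$ is a positive local supermartingale, so $\mathbb EQ_t\le1$.

Put $D=k\sum_{i=1}^n|M_{\tau_{i+1}}-M_{\tau_i}|$. Since $\log\phi$ is increasing and convex, $Q_t\ge e^{-ct}\phi(a)^n$ whenever $\tau_{n+1}\le t$ and $D\ge na$. Hence

$$\mathbb P(\tau_{n+1}\le t,\ D\ge na)\le e^{ct-n\gamma}. \tag{8}$$

*Step 3: the backward martingale.* The times $t-\tau_i$ need not be stopping times for $\hat M$, so we use a bound that is valid for all times. Let $R=s/k$. The Skorokhod problem in a ball is solvable for every continuous path [19]. That is, there are continuous processes $Y$ and $L$, adapted to $\hat M$ and starting at zero, such that

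$$\hat M_r=Y_r+\int_0^r\frac{Y_v}R\,dL_v,\qquad|Y_r|\le R,$$

where $L$ is nondecreasing and grows only when $|Y|=R$. On $\{\tau_{n+1}\le t\}$ it follows that

$$k\sum_{i=1}^n|\hat M_{t-\tau_i}-\hat M_{t-\tau_{i+1}}|\le2ns+kL_t. \tag{9}$$

Apply Itô's formula to $\Phi(Y_r)\exp(k\alpha(s)L_r-cr)$. The $dL$ terms cancel because $\phi'(s)=\alpha(s)\phi(s)$, and the $dr$ term is nonpositive by (4). As $\Phi\ge1$, we obtain $\mathbb Ee^{k\alpha(s)L_t}\le e^{ct}$. Therefore

$$\mathbb P\big(kL_t\ge n(2z-a-2s)\big)\le e^{ct-n\gamma}. \tag{10}$$

*Step 4: conclusion.* If $\tau_{n+1}\le t$, then (3), (7) and (9) give $2nz\le D+2ns+kL_t$. One of the events in (8) and (10) must then occur, so $\mathbb P(\tau_{n+1}\le t)\le2e^{ct-n\gamma}$. Using this bound for $ct\le n\gamma$ and the trivial bound afterwards,

$$p_{n+1}=\int_0^\infty ce^{-ct}\,\mathbb P(\tau_{n+1}\le t)\,dt\le(2n\gamma+1)e^{-n\gamma}.$$

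Since $|\epsilon^{n+1}|\le\|\epsilon^0\|_\infty T^{n+1}1$, this proves (5). Lemma 1 gives $\rho\le e^{-\gamma}$.

Finally, take $s=z/3$ and $a=2s$. Concavity of $\alpha$ gives $\log\phi(2s)=\int_0^{2s}\alpha\le2s\,\alpha(s)$, so (6) becomes $\gamma=\log\phi(2z/3)$. ∎

For example, a Euclidean overlap of $3/\sqrt c$ gives $\rho\le1/I_0(2)<0.44$ for every decomposition of every closed surface.

## 4 The Convergence Analysis for Geodesic Overlap

In this section we assume only that $\delta_{\mathcal S}\ge\delta$ and that the multiplicity is at most $N$, where $N\ge2$. We let $T$ act on measures and show that it contracts a suitable energy. Write

$$[v,w]=\nabla v\cdot\nabla w+cvw,\qquad\mathcal E(v,w)=\int_{\mathcal S}[v,w],\qquad\|v\|^2=\mathcal E(v,v).$$

Let $G$ be the Green function of $c-\Delta_{\mathcal S}$. It is bounded below by some $G_0>0$. We use two standard facts [20, Chaps. 2, 4, 5], [21, Chap. VI] about a finite positive measure $\nu$ with bounded potential $G\nu$. Here "q.e." means outside a set of zero capacity.

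* The measure $\nu$ charges no set of zero capacity, $G\nu$ is a quasi-continuous element of $H^1(\mathcal S)$, and $\mathcal E(G\nu,v)=\int v\,d\nu$ for all quasi-continuous $v\in H^1(\mathcal S)$.
* The swept measure $\nu H_j$ satisfies $G(\nu H_j)=H_jG\nu\le G\nu$, with equality q.e. outside $\mathcal S_j$.

Call a nonzero finite positive measure $\mu$ *admissible* if it is carried by $\Gamma$ and $G\mu$ is bounded. For such a measure, set

$$\mu_j=\chi_j\mu,\qquad\eta_j=\mu_jH_j,\qquad\eta=\sum_j\eta_j=\mu T,$$

$$U=G\mu,\qquad V=G\eta,\qquad g_j=G\mu_j-G\eta_j.$$

Then $\mu_j$ is carried by $A_j$, $\eta_j$ is carried by $\partial\mathcal S_j$, and $\eta$ is admissible. Moreover,

$$g_j\ge0,\qquad g_j=0\text{ q.e. outside }\mathcal S_j,\qquad\sum_jg_j=U-V, \tag{11}$$

$$\mathcal E(g_j,v)=\int v\,d\mu_j-\int v\,d\eta_j. \tag{12}$$

For $0<q\le1$, define $J_q(\mu)=\int(G\mu)^q\,d\mu=\mathcal E(U,U^q)$. We claim that

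$$J_q(\mu T)\le CJ_q(\mu)\ \text{ for all admissible }\mu\quad\Longrightarrow\quad\rho^{1+q}\le C. \tag{13}$$

Indeed, let $\mu^0$ be the normalized volume measure, whose potential is constant. For $n\ge1$ the measure $\mu^0T^n$ is admissible and has mass $p_n$. Thus $G_0^qp_n^{1+q}\le J_q(\mu^0T^n)\le C^{n-1}J_q(\mu^0T)$, and Lemma 1 applies.

Given $\kappa>0$, we shall use the weights

$$w_j=\exp\big(\kappa\min\{\operatorname{dist}_{\mathcal S}(\cdot,A_j),\delta\}\big),\qquad W=e^{\kappa\delta}.$$

They satisfy $|\nabla w_j|\le\kappa w_j$ and $w_j\le W$, with $w_j=1$ on $A_j$ and $w_j=W$ outside $\mathcal S_j$. The gradients of $w_j$ and $g_j$ vanish almost everywhere outside $\mathcal S_j$.

**Theorem 2.** *If $\delta_{\mathcal S}\ge\delta$ and the multiplicity is two, then $\rho\le1/\cosh z$, for any number of subdomains.*

*Proof.* Take $\kappa=2k$. For every $v\in H^1(\mathcal S)$,

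$$[v,w_jv]\ge w_j\big(|\nabla v|-k|v|\big)^2\ge0.$$

Let $\mu$ be admissible, and put $Z=V/2-U/(1+W)$ and $v_j=g_j+Z$. The difference $[v_j,w_jv_j]-W[Z,Z]$ is at least $-W[Z,Z]$, and it vanishes almost everywhere outside $\mathcal S_j$. Each point lies in at most two subdomains, so summing and integrating gives

$$0\le\sum_j\mathcal E(g_j,w_jv_j)+\mathcal E\Big(Z,\sum_j(w_jv_j-WZ)\Big)+2W\|Z\|^2. \tag{14}$$

A point of $\Gamma$ lies on the boundary of one subdomain. It therefore lies in exactly one open subdomain $\mathcal S_i$, and it belongs to $A_i$. By (11), at q.e. such point we have $w_iv_i=U-V+Z$, and $w_jv_j=WZ$ for $j\ne i$. By (12), the first term of (14) equals

$$\mathcal E(U,U-V+Z)-W\mathcal E(V,Z).$$

Since $Z$ is the potential of a linear combination of $\mu$ and $\eta$, both carried by $\Gamma$, the second term equals $\mathcal E(Z,U-V+(1-W)Z)$. Hence

$$\begin{aligned}0&\le\|U\|^2-\mathcal E(U,V)+\mathcal E\big(Z,2U-(1+W)V\big)+(1+W)\|Z\|^2\\&=\frac W{1+W}\|U\|^2-\frac{1+W}4\|V\|^2.\end{aligned}$$

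As $W=e^{2z}$, this says that $J_1(\mu T)\le J_1(\mu)/\cosh^2z$. Now apply (13). ∎

For large multiplicity we need exponents $q$ close to zero.

**Lemma 3.** *If $\delta_{\mathcal S}\ge\delta$ and the multiplicity is at most $N$, then for $0<\xi<1$ and $0<\theta\le\frac12$,*

$$\log\frac1\rho\ge2(1-\xi)\sqrt{\theta(1-\theta)}\,z-\theta\log\frac N{\xi\theta}.$$

*Proof.* Set

$$q=\frac\theta{1-\theta},\qquad\kappa=2(1-\xi)\sqrt{qc},\qquad b=\frac{4\xi\theta}N\le1.$$

Let $\mu$ be admissible, and put $v=bV$ and $v_j=g_j+v$. These functions are bounded above and away from zero. Thus $w_jv_j^q$ is a quasi-continuous element of $H^1(\mathcal S)$, and

$$[g_j,w_jv_j^q]\ge w_jv_j^{q-1}\Big(q|\nabla g_j|^2+q\nabla g_j\cdot\nabla v-\kappa v_j|\nabla g_j|+cv_j^2-cv_jv\Big).$$

We apply the three inequalities

$$|\nabla g_j\cdot\nabla v|\le\xi|\nabla g_j|^2+\frac{|\nabla v|^2}{4\xi},\qquad v_jv\le\xi v_j^2+\frac{v^2}{4\xi},$$

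$$\kappa v_j|\nabla g_j|\le(1-\xi)\big(q|\nabla g_j|^2+cv_j^2\big).$$

Since $v_j\ge v$ and $q\le1$, they give

$$[g_j,w_jv_j^q]\ge-\frac W{4\xi}v^{q-1}\big(q|\nabla v|^2+cv^2\big)=-\frac W{4\xi}[v,v^q].$$

The left side vanishes almost everywhere outside $\mathcal S_j$. Summing and integrating,

$$\sum_j\mathcal E(g_j,w_jv_j^q)\ge-\frac{NW}{4\xi}b^{1+q}J_q(\eta)=-\theta Wb^qJ_q(\eta).$$

On the other hand, (11) shows that $v_j\le U$, and that $v_j=bV$ holds $\eta_j$-almost everywhere. By (12), the same sum is at most $J_q(\mu)-Wb^qJ_q(\eta)$. Consequently

$$(1-\theta)Wb^qJ_q(\mu T)\le J_q(\mu).$$

Using (13) and $1/(1+q)=1-\theta$, we obtain

$$\log\frac1\rho\ge2(1-\xi)\sqrt{\theta(1-\theta)}\,z+\theta\log\frac{4\xi\theta}N+(1-\theta)\log(1-\theta).$$

The last term is at least $-\theta$, and $\log4>1$. ∎

For $\Lambda>0$, define

$$F_\Lambda(z)=\sqrt{z^2+\Lambda^2/4}-\Lambda/2,$$

which is the positive root of $F(F+\Lambda)=z^2$.

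**Theorem 3.** *Suppose that $\delta_{\mathcal S}\ge\delta$ and the multiplicity is at most $N$. Let $\Lambda>2$ solve $e^\Lambda=N\Lambda^2$. Then*

$$\log\frac1\rho\ge\Big(1-\frac1\Lambda\Big)\Big(1-\frac2\Lambda\Big)F_\Lambda(z).$$

*Proof.* Put $\xi=1/\Lambda$, $y=(1-\xi)z$, $F=F_\Lambda(y)$ and $\theta=F/(2F+\Lambda)$. Direct substitution gives

$$2\sqrt{\theta(1-\theta)}\,y-\theta\Lambda=F.$$

Suppose first that $\theta\ge1/\Lambda$. Then $\log(N/(\xi\theta))\le\Lambda$, and Lemma 3 gives

$$\log\frac1\rho\ge F=\frac{y^2}{F+\Lambda}\ge\Big(1-\frac1\Lambda\Big)^2F_\Lambda(z).$$

Now suppose that $\theta<1/\Lambda$. As $c$ grows, $\theta$ increases continuously to $\frac12$. So $\theta=1/\Lambda$ at some $c_1>c$, where $F$ takes the value $F_1=\Lambda/(\Lambda-2)$. Lemma 1 and the first case yield

$$\log\frac1{\rho(c)}\ge\frac c{c_1}F_1=\frac{y^2}{F_1+\Lambda}=\Big(1-\frac1\Lambda\Big)\Big(1-\frac2\Lambda\Big)\frac{z^2}\Lambda.$$

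Since $z^2/\Lambda\ge F_\Lambda(z)$, the proof is complete. ∎

## 5 Extremal Examples

We now compare the bounds with examples. Let $\rho_E(m,z)$ be the supremum of $\rho$ over all smooth, closed, connected $m$-manifolds, in any $\mathbb R^d$, and all decompositions with $\delta_E\ge\delta$. Let $\rho_{\mathcal S}(m,N,z)$ be the corresponding supremum for $\delta_{\mathcal S}\ge\delta$ and multiplicity at most $N$. By scaling, both depend on $c$ and $\delta$ only through $z$.

**Theorem 4.**

*(i) For every $m\ge1$,*

$$\frac1{\phi_m(z)}\le\rho_E(m,z)\le\frac1{\phi_m(2z/3)},$$

*and $\log(1/\rho_E(m,z))\sim z$ as $z\to\infty$.*

*(ii) For every $m\ge1$, $\rho_{\mathcal S}(m,2,z)=1/\cosh z$.*

*(iii) As $N\to\infty$, uniformly in $m\ge2$ and $z>0$,*

$$\log\frac1{\rho_{\mathcal S}(m,N,z)}=\left(1+O\Big(\frac{\log\log N}{\log N}\Big)\right)F_{\log N}(z).$$

*For $m=2$, parts (i) and (iii) remain true if only surfaces in $\mathbb R^3$ are allowed.*

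*Proof.* Parts (i) and (iii) use the same construction on a manifold of constant curvature. Choose a maximal $r_0$-separated set $\{x_j\}$. Take its Voronoi cells as disjoint subdomains, and the geodesic balls $B(x_j,r_1)$ as the $\mathcal S_j$. Here $r_1>r_0$ is smaller than the injectivity radius. Each cell lies within $r_0$ of its center, so $\delta_{\mathcal S}\ge r_1-r_0$.

Let $\psi$ be the radial solution of $\Delta_{\mathcal S}\psi=c\psi$ with $\psi(0)=1$. It is increasing, and $H_j1=\psi/\psi(r_1)$. Therefore

$$T1\ge1/\psi(r_1),\qquad\text{and hence}\qquad\rho\ge1/\psi(r_1). \tag{15}$$

*(i)* Use a sphere of radius $R$ in $\mathbb R^{m+1}$, with $r_1=\delta+2r_0$. For large $R$ we have $\delta_E\ge\delta$, and $\psi(r_1)\to\phi_m(kr_1)$ as $R\to\infty$. Letting $r_0\to0$ afterwards proves the lower bound. The upper bound is Theorem 1.

For large $z$, take $s=\sqrt z$ and $a=z-s$ in (6). Since $\alpha(\infty)=1$, both $\gamma$ and $\log\phi_m(z)$ are asymptotic to $z$.

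*(ii)* We use the equal partition studied in [3, 4]. Cover a circle of length $2(\ell+\delta)$ by two arcs of length $\ell+2\delta$ that overlap by $\delta$ at each end. The multiplicity is two. The function $T1$ is constant on $\Gamma$, so its value there is the convergence factor:

$$\rho=\frac{\cosh(k\ell/2)}{\cosh(k\ell/2+z)}.$$

This tends to $1/\cosh z$ as $\ell\to0$. Multiplying the manifold and all its subdomains by a fixed closed, connected manifold preserves $\rho$, $\delta_{\mathcal S}$ and the multiplicity. This gives examples in every dimension, and Theorem 2 gives the reverse inequality.

*(iii)* Let $N>18$, $\lambda=\log(N/18)$ and $K=\lambda/\delta$. Surface groups are residually finite [22], so a closed hyperbolic surface has finite covers of arbitrarily large injectivity radius. Choose a closed orientable surface of curvature $-K^2$ with injectivity radius greater than $\delta+2/K$. Apply the construction with $r_0=1/K$ and $r_1=\delta+1/K$.

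The balls $B(x_j,1/(2K))$ are disjoint, and those with $x\in\overline{\mathcal S_j}$ lie in $B(x,\delta+3/(2K))$. Comparing areas bounds the multiplicity by

$$\frac{\cosh(\lambda+3/2)-1}{\cosh(1/2)-1}<18e^\lambda=N.$$

Let $\beta>0$ solve $\beta^2+K\beta=c$, so that $\beta\delta=F_\lambda(z)$. The function $y=\psi'/\psi$ satisfies

$$y'=c-y^2-K\coth(Kr)\,y,\qquad y(0)=0.$$

At a first point with $y=\beta$ we would have $y'<0$, which is impossible. Thus $\psi(r_1)<e^{\beta r_1}$, and (15) gives $\inf T1>e^{-\beta r_1}$. Hence

$$\log\frac1\rho<\Big(1+\frac1\lambda\Big)F_\lambda(z). \tag{16}$$

Next we place the example in $\mathbb R^3$. By the Nash–Kuiper theorem [23], every closed orientable Riemannian surface has a $C^1$ isometric embedding in $\mathbb R^3$. Smoothing it and dilating slightly gives smooth embeddings whose metrics dominate the hyperbolic metric and converge to it uniformly. Keep the same subdomains and weights. The multiplicity is unchanged, and still $\delta_{\mathcal S}\ge\delta$.

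The corresponding functions $H_j1$ converge in $H^1(\mathcal S_j)$. By the interior De Giorgi–Nash estimate, they also converge uniformly on $\operatorname{supp}\chi_j$. The strict inequality $\inf T1>e^{-\beta r_1}$ therefore holds on some smooth surface in $\mathbb R^3$, and so does (16). Products give every $m\ge2$.

It remains to compare (16) with Theorem 3. The function $F_\Lambda$ decreases in $\Lambda$, while $\Lambda F_\Lambda=z^2-F_\Lambda^2$ increases. For the $\Lambda$ of Theorem 3 we have $\lambda\le\log N\le\Lambda$, and so

$$F_\Lambda\le F_{\log N}\le F_\lambda\le(\Lambda/\lambda)F_\Lambda.$$

Since $\Lambda=\log N+O(\log\log N)$, the claim follows. ∎

For $m\ge2$ and fixed $c$ and $\delta$, part (iii) gives $1-\rho_{\mathcal S}\sim c\delta^2/\log N$. Theorem 1 thus has no analogue for geodesic overlap, even for surfaces in $\mathbb R^3$.

A last example shows that Theorems 1–3 cannot follow from a one-step estimate in the maximum norm. Take a closed surface of revolution, of genus zero, containing a band with metric

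$$dr^2+\varepsilon^2e^{2Kr}d\vartheta^2,\qquad0\le r\le5\delta.$$

Use the subdomains $\{r<2\delta\}$, $\{0<r<5\delta\}$ and $\{r>3\delta\}$, with the disjoint subdomains separated at $r=\delta$ and $r=4\delta$. The multiplicity is two. For each $K$, taking $\varepsilon$ small gives $\delta_E\ge\delta$.

With $\beta^2+K\beta=c$ as above, $e^{\beta(r-5\delta)}$ solves the homogeneous equation in the band and is at most one there. The maximum principle gives $T1\ge e^{-5c\delta/K}$ on the interfaces $r=2\delta$ and $r=3\delta$. As $K\to\infty$, both $\|T\|_\infty$ and the factor $\Theta=\max_j\sup_{\operatorname{supp}\chi_j}H_j1$ of [12] tend to one. Nevertheless, $\rho\le1/\cosh z$ for every $K$.

## 6 Conclusion

For the continuous PS iteration applied to (1), it matters where the overlap is measured. An overlap measured in the embedding space guarantees a factor that depends only on $m$ and $\sqrt c\,\delta$. For $m\ge2$, an overlap measured along the manifold does so only together with a bound on the multiplicity. At multiplicity two, no manifold is worse than the closed curves of [3]. At large multiplicity, hyperbolic surfaces are asymptotically the worst.

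Two questions remain open here. We have not determined the best constant in place of $2/3$ in Theorem 1, although Theorem 4 shows that it cannot exceed one. Also, the proofs use positivity and symmetry, which the fully discrete CPM generally lacks, so the results are not claimed at the discrete level.
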